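\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{cor}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[proposition]{Example}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Att}{\mathtt{Att}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Sharp Sensitivity Bounds and Minimal Solutions\\ for the Inverse Problem within Gradual Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted gradual semantics turn the initial weights of arguments into acceptability degrees, and hence into a ranking. The inverse problem asks for weights that produce a desired ranking. Known solutions do not say how far the current weights are from producing it. We study this distance, measured by the $L^p$ norm of the change in the logarithms of positive weights. For normalised argumentation kernels, a class covering the weighted h-categorizer, max-based and card-based semantics, we prove a sharp sensitivity inequality that is independent of the attack graph. It implies that, for $p\le2$, the least change reversing the order of two arguments is within a factor $3$ of the logarithmic gap between their degrees. For $p=1$, every optimal reversal changes the weights of those two arguments only. For the h-categorizer semantics we then determine how well the least change that orders a fixed number of arguments can be approximated, up to an arbitrarily small additive tolerance. There is a polynomial-time approximation scheme for $p\le2$. For $p>2$, on $n$ arguments, a ratio $O(n^{1/2-1/p})$ is achievable and any smaller exponent is NP-hard.
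\end{abstract}

\section{Introduction}

A weighted gradual semantics takes an attack graph and an initial weight for each argument, and returns a numerical acceptability degree for each argument \cite{ADV}. The conclusions drawn from it are typically comparisons: one argument is more acceptable than another. Weights are elicited from people or estimated from data, so it matters how strongly such a conclusion depends on them.

The \emph{inverse problem} asks for weights under which a desired ranking arises. It was posed and treated numerically in \cite{OYVB}. Oren, Yun, Libman, Baptista and Vesic \cite{source} solved it analytically for semantics given by \emph{argumentation kernels}, and \cite{LOY} extended their solution. These methods construct weights from scratch. The stated long-term aim of \cite{OYVB} is a sensitivity analysis, and \cite{source} closes by asking how much arguments must change for a conclusion to change, observing that its method gives no lower bound. Related minimal-change problems have since been approached by heuristic search, both for acceptability degrees \cite{OY} and for weights in bipolar frameworks \cite{CEQArg,KYPT}.

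This paper answers the question of \cite{source} when every weight may change and changes are measured in relative terms. The cost of a change is the $L^p$ norm of the change in the logarithms of the weights, which lie in $(0,1]$. We assume that the kernel is \emph{normalised}: raising the degree of one attacker raises the aggregated attack by at most the same amount. Our contributions are as follows.

\begin{itemize}
\item We bound the change in every degree in terms of the Euclidean distance between the square roots of the weights (Theorem \ref{th:main}). The bound involves neither the number of arguments nor the number of attackers, and it is sharp for the h-categorizer semantics.

\item We show that any effect on the ordering of some arguments, obtained by changing the weights of other arguments, can be reproduced by lowering their own weights by a controlled amount (Theorem \ref{th:subst}). If the degrees of two arguments have logarithmic gap $g$, then reversing them costs between $g/3$ and $3g$ for every $p\le2$. For $p=1$, an optimal reversal never touches a third argument (Theorem \ref{th:two}).

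\item For the h-categorizer semantics and a fixed number of arguments to be ordered, we find an approximability threshold at $p=2$ (Theorem \ref{th:complexity}). Up to an additive tolerance, there is an approximation scheme for $p\le2$, while for $p>2$ the best achievable exponent of $n$ is $1/2-1/p$ unless P${}={}$NP. The scheme rests on a structural fact: on any graph, within a bounded Euclidean distance of given weights, a degree is approximately determined by a bounded number of linear functions of the weights (Theorem \ref{th:compress}).
\end{itemize}

Several of our tools come from other areas. On trees, the h-categorizer equation is the monomer--dimer recursion, whose resolvent form is classical \cite{HL,Godsil}. Known correlation decay rates for this recursion deteriorate with the maximum degree or the connective constant \cite{BGKNT,SSSY}. The shifted ratios in Lemma \ref{l:compare} are a two-parameter version of the potential used in \cite{SSSY}. The stability theory of the related quadratic vector equation in \cite{AEK} assumes a symmetric matrix. Our approximation scheme borrows analytic continuation of Taylor series from \cite{Barvinok} and low-rank approximation of tensors from \cite{FKKV}. To our knowledge, the graph-independent bounds and their consequences for minimal change are new.

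Section \ref{sec:background} recalls the semantics. Section \ref{sec:sens} proves the sensitivity inequality, and Section \ref{sec:minimal} applies it to minimal solutions of the inverse problem. Section \ref{sec:compute} gives the algorithms and the hardness results. Section \ref{sec:conclusion} lists open questions.

\section{Background}\label{sec:background}

We identify arguments with indices and weightings with vectors. Products, quotients, square roots, logarithms and positive parts $z_+$ of vectors are taken coordinatewise, and $\preceq$ is the coordinatewise order.

\begin{definition}[WAF]
A weighted argumentation framework is a triple $\langle\A,\D,w\rangle$ consisting of arguments $\A=\{1,\dots,n\}$, attacks $\D\subseteq\A\times\A$ and initial weights $w\in[0,1]^n$. We write $\Att(i)=\{c:(c,i)\in\D\}$.
\end{definition}

\begin{definition}[Argumentation kernel \cite{source}]
A kernel $\varphi$ consists of functions $\varphi_1,\dots,\varphi_n\colon[0,\infty)^n\to[0,\infty)$ that are continuous, monotonic and homogeneous, the last meaning that $\varphi_i(sx)=s\varphi_i(x)$ for $s\geq0$. We put
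\[
\Phi_w(x)_i=\frac{w_i}{1+\varphi_i(x)},\qquad k_\varphi(x)_i=x_i(1+\varphi_i(x)).
\]
\end{definition}

We use the following result of \cite{source}, which builds on \cite{Pu}. It is stated there on the unit cube, and extends to the orthant by rescaling.

\begin{theorem}[\cite{source}]
For each $w\in[0,\infty)^n$, the map $\Phi_w$ has a unique fixed point $h_\varphi(w)$, and its iterates converge to that point. The map $h_\varphi$ is continuous, with inverse $k_\varphi$.
\end{theorem}

The coordinates of $h_\varphi(w)$ are the \emph{acceptability degrees}. We call $S_i(w)=1+\varphi_i(h_\varphi(w))$ the \emph{discount} of $i$, so that $h_\varphi(w)_i=w_i/S_i(w)$. When weightings are named $w,w',w''$, we write $x,x',x''$ for their degrees and $S,S',S''$ for their discounts.

\begin{definition}[Normalised kernel]
The \emph{gain} of $\varphi$ at $z\succeq0$ is
\[
N(z)=\sup\{\varphi_i(y+z)-\varphi_i(y): i\in\A,\ y\succeq0\}.
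\]
The kernel is \emph{normalised} if $N(e_c)\le1$ for each standard basis vector $e_c$.
\end{definition}

\emph{Kernels are assumed to be normalised unless we say otherwise.} The gain is monotonic, homogeneous and subadditive. Hence $N(z)\le\|z\|_1$, and
\begin{equation}\label{e:gain}
\varphi_i(y')-\varphi_i(y)\le N((y'-y)_+)\qquad\text{for all }y,y'\succeq0 .
\end{equation}
If every $\varphi_i$ is subadditive, then $N=\max_i\varphi_i$. The three semantics of \cite{ADV} fit this setting.
\begin{itemize}
\item The \emph{weighted h-categorizer} semantics $\sigma_{HC}$ has $\varphi_i(x)=\sum_{c\in\Att(i)}x_c$.
\item The \emph{weighted max-based} semantics $\sigma_{MB}$ has $\varphi_i(x)=\max_{c\in\Att(i)}x_c$.
\item For positive weights, the \emph{weighted card-based} semantics $\sigma_{CB}$ is obtained by applying the kernel $\varphi_i(x)=\sum_{c\in\Att(i)}x_c/(d_i(1+d_i))$ to the weights $w_i/(1+d_i)$, where $d_i=|\Att(i)|$.
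\end{itemize}
In each case $\varphi_i=0$ if $i$ is unattacked. The rescaling for $\sigma_{CB}$ preserves relative changes, and our constructions never raise a weight above the weightings they start from. Our results on minimal change for normalised kernels therefore apply to $\sigma_{CB}$ as well.

\begin{example}[from \cite{OYVB}]\label{ex:running}
Take arguments $a_0,a_1,a_2,a_3$ with weights $0.43$, $0.39$, $0.92$, $0.3$. All four attack $a_2$, and $a_1$ also attacks itself. Under $\sigma_{HC}$ the degrees are $0.43$, $0.3$, approximately $0.382$, and $0.3$. Thus $a_0$ is ranked above $a_2$, and we would like to know the least change that overturns this.
\end{example}

\section{Sensitivity of Kernel-based Gradual Semantics}\label{sec:sens}

For two weightings $w,w'$, define
\[
H(w,w')=N\big((\sqrt{w'}-\sqrt w)_+^2\big)^{1/2}+N\big((\sqrt{w}-\sqrt{w'})_+^2\big)^{1/2}.
\]
Let $R(w,w')$ be the solution $R\ge1$ of $\sqrt R-1/\sqrt R=H(w,w')$. The rest of the paper depends on the following inequality.

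\begin{theorem}\label{th:main}
For every normalised kernel, all $w,w'\in[0,\infty)^n$ and every argument $i$,
\[
\left|\sqrt{S'_i/S_i}-\sqrt{S_i/S'_i}\right|\ \le\ H(w,w')\ \le\ \sqrt2\,\big\|\sqrt{w'}-\sqrt{w}\big\|_2 .
\]
In particular, $S'_i/S_i$ lies between $1/R(w,w')$ and $R(w,w')$.
\end{theorem}

We prove a more flexible statement, in which a set $B$ of arguments is controlled through its degrees instead of its weights. Write $H_+$ and $H_-$ for the two summands of $H(w,w')$, computed after the coordinates in $B$ have been set to zero.

\begin{lemma}\label{l:compare}
Let $w,w'\in[0,\infty)^n$ and $B\subseteq\A$, and let $\alpha,\beta>0$ with $\alpha+\beta=1$. There is $Q\ge1$ such that $1/Q\le S'_i/S_i\le Q$ for all $i$, and such that either $Q=1$ or one of the following holds:
\begin{align}
\alpha(Q-1)&\le\sum_{c\in B}(x'_c-Qx_c)_++\frac{QH_+^2}{\alpha(Q-1)},\label{e:up}\\
\beta(Q-1)&\le\sum_{c\in B}(x_c-Qx'_c)_++\frac{QH_-^2}{\beta(Q-1)}.\label{e:down}
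\end{align}
\end{lemma}

\begin{proof}
Let $Q\ge1$ be the least number such that, for all $i$,
\begin{equation}\label{e:shift}
S'_i-\beta\le Q(S_i-\beta)\qquad\text{and}\qquad S_i-\alpha\le Q(S'_i-\alpha).
\end{equation}
These inequalities imply $1/Q\le S'_i/S_i\le Q$. If $Q>1$, one of them is an equality for some $i$.

Suppose it is the first. Then $\alpha+\varphi_i(x')=Q(\alpha+\varphi_i(x))$, so homogeneity and \eqref{e:gain} give
\begin{equation}\label{e:tight}
\alpha(Q-1)=\varphi_i(x')-\varphi_i(Qx)\le N((x'-Qx)_+).
\end{equation}
Put $\lambda=\alpha(Q-1)$. The second inequality of \eqref{e:shift} says that $QS'_c\ge S_c+\lambda$ for every $c$. Therefore
\[
x'_c-Qx_c=Q\left(\frac{w'_c}{QS'_c}-\frac{w_c}{S_c}\right)
\le Q\left(\frac{w'_c}{S_c+\lambda}-\frac{w_c}{S_c}\right)
\le\frac{Q}{\lambda}\big(\sqrt{w'_c}-\sqrt{w_c}\big)_+^2 .
\]
The last step is trivial if $w'_c\le w_c$. Otherwise it is the Cauchy--Schwarz inequality
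\[
w'_c=\big(\sqrt{w_c}+(\sqrt{w'_c}-\sqrt{w_c})\big)^2\le(S_c+\lambda)\left(\frac{w_c}{S_c}+\frac{(\sqrt{w'_c}-\sqrt{w_c})^2}{\lambda}\right).
\]
Split the vector in \eqref{e:tight} into its parts on and off $B$. Using $N\le\|\cdot\|_1$ on the first part and the bound just obtained on the second gives \eqref{e:up}. If the second inequality of \eqref{e:shift} is the equality, exchange $w$ with $w'$ and $\alpha$ with $\beta$ to obtain \eqref{e:down}.
\end{proof}

\begin{proposition}\label{p:pinned}
Let $\rho\ge1$ satisfy $\sqrt\rho-1/\sqrt\rho\ge H_++H_-$, and suppose that $x_c/\rho\le x'_c\le\rho x_c$ for all $c\in B$. Then $1/\rho\le S'_i/S_i\le\rho$ for all $i$.
\end{proposition}

\begin{proof}
Fix $\rho'>\rho$ and put $\kappa=\sqrt{\rho'}-1/\sqrt{\rho'}$, which exceeds $H_++H_-$. Choose $\alpha,\beta>0$ with sum $1$ such that $\alpha\kappa>H_+$ and $\beta\kappa>H_-$, and apply Lemma \ref{l:compare}. If $Q\ge\rho'$, the sums over $B$ vanish. Then \eqref{e:up} reads $\alpha(\sqrt Q-1/\sqrt Q)\le H_+$ and \eqref{e:down} reads $\beta(\sqrt Q-1/\sqrt Q)\le H_-$. Both are false, so $Q<\rho'$. Now let $\rho'$ decrease to $\rho$.
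\end{proof}

Taking $B=\emptyset$ gives the first inequality of Theorem \ref{th:main}. The second follows from $N\le\|\cdot\|_1$, since the two positive parts in the definition of $H$ have disjoint supports.

For $w,w'\in(0,1]^n$, put $\delta=\log w'-\log w$ and $d_p(w,w')=\|\delta\|_p$. Since the weights are at most $1$, we have $|\sqrt{w'_c}-\sqrt{w_c}|\le|\delta_c|/2$, strictly if $\delta_c\neq0$. Consequently
\begin{equation}\label{e:R}
\log R=2\arsinh(H/2)\le H,\qquad H\le\frac{\|\delta\|_2}{\sqrt2},\qquad 2H<\|\delta\|_1\ \text{ if }\delta\ne0 .
\end{equation}

\begin{cor}\label{c:lip}
For $w,w'\in(0,1]^n$ and every $i$,
\[
|\log x'_i-\log x_i|\le(1+1/\sqrt2)\,d_2(w,w').
\]
If the $\log w_c$ are independent and uniformly distributed on subintervals of $(-\infty,0]$ of length at most $\ell$, then $\Pr[\,|\log x_i-\mathbb E\log x_i|\ge y\,]\le2e^{-y^2/\ell^2}$ for all $y\geq 0$.
\end{cor}

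\begin{proof}
The first claim follows from $x_i=w_i/S_i$, Theorem \ref{th:main} and \eqref{e:R}. For the second, write each $\log w_c$ as an $\ell/\sqrt{2\pi}$-Lipschitz function of an independent standard Gaussian. Then $\log x_i$ is an $\ell/\sqrt2$-Lipschitz function of these Gaussians. A $\Lambda$-Lipschitz function of a standard Gaussian vector deviates from its mean by $y$ or more with probability at most $2e^{-y^2/2\Lambda^2}$ \cite{Ledoux}.
\end{proof}

Independent errors of this kind thus do not accumulate, however large or dense the graph. Coordinated errors can accumulate, and they show that Theorem \ref{th:main} is sharp.

\begin{example}\label{ex:amp}
Under $\sigma_{HC}$, let $X$ and $Y$ be sets of $d$ arguments, where each member of either set attacks each member of the other. Let $w$ be $1$ on $X$ and $1-\eta$ on $Y$, and let $w'$ exchange these values. By uniqueness, the degrees under $w$ take constant values $x$ on $X$ and $y$ on $Y$, with
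\begin{equation}\label{e:amp}
x(1+dy)=1,\qquad y(1+dx)=1-\eta,\qquad\text{and hence}\quad x-y=\eta .
\end{equation}
For $i\in X$ we have $S_i=1+dy=1/x$ and $S'_i=1+dx=(1-\eta)/y$. Fix $\kappa>0$, put $\eta=\kappa/\sqrt d$, and let $d\to\infty$. Since $dxy=1-x$ and $x\le\eta+d^{-1/2}$,
\[
\frac{S'_i-S_i}{\sqrt{S_iS'_i}}=\kappa\sqrt{\frac{1-x}{1-\eta}}\longrightarrow\kappa .
\]
Both upper bounds in Theorem \ref{th:main} also tend to $\kappa$. Meanwhile $d_p(w,w')\to0$ for every $p>2$, so no graph-independent Lipschitz bound holds for those norms.
\end{example}

\section{The Minimal Inverse Problem}\label{sec:minimal}

We now ask for the weights that realise a desired ordering and are closest to the current ones.

\begin{definition}[Minimal inverse problem]
Let $w\in(0,1]^n$, and let $T=(b_1,\dots,b_t)$ be a list of distinct \emph{topic arguments}. A \emph{solution} is a weighting $w'\in(0,1]^n$ with $x'_{b_1}\ge\dots\ge x'_{b_t}$. Its \emph{cost} is $d_p(w,w')$, and $\OPT_p$ is the least cost of a solution. A weighting has \emph{margin} $\gamma$ if $\log x'_{b_j}-\log x'_{b_{j+1}}\ge\gamma$ for all $j<t$.
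\end{definition}

All discounts lie in $[1,n+1]$, so setting $w'_{b_j}=(n+1)^{-j}$ gives a solution. The minimum is attained by continuity and compactness. Lemma \ref{l:margin} below shows that requiring a strict ordering would give the same infimum.

Our constructions prescribe some degrees and recover their weights from the analytic inverse $k_\varphi$.

\begin{lemma}\label{l:pin}
Let $v\in(0,1]^n$, $B\subseteq\A$ and $y\in(0,\infty)^B$. There is a weighting in $(0,\infty)^n$ that agrees with $v$ off $B$ and whose degrees on $B$ are $y$.
\end{lemma}

\begin{proof}
Consider the map that holds the coordinates in $B$ at $y$ and applies $\Phi_v$ to the others. By Brouwer's theorem it has a fixed point $z$ in $\{y\}\times\prod_{c\notin B}[0,v_c]$. Take the weighting $k_\varphi(z)$.
\end{proof}

\begin{theorem}\label{th:subst}
Let $v,w'\in(0,1]^n$ agree on $T$, and put $R=R(v,w')$. There is a weighting $w''$ that agrees with $v$ off $T$ and satisfies
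\[
R^{-2}v_b\le w''_b\le v_b\qquad\text{and}\qquad x''_b=x'_b/R\qquad\text{for all }b\in T .
\]
In particular, $w''$ and $w'$ order the topic arguments in the same way.
\end{theorem}

\begin{proof}
Lemma \ref{l:pin} gives $w''$ agreeing with $v$ off $T$, with $x''_b=x'_b/R$ on $T$. Apply Proposition \ref{p:pinned} to $w',w''$ with $B=T$ and $\rho=R$. Here $H_++H_-=H(v,w')$, so all ratios $S''_i/S'_i$ lie in $[1/R,R]$. For $b\in T$ it follows that $w''_b/v_b=w''_b/w'_b=S''_b/(RS'_b)\in[R^{-2},1]$.
\end{proof}

We also need monotonicity. The first assertion below was proved for $\sigma_{HC}$ in \cite{source}, which asks about other kernels.

\begin{lemma}\label{l:mono}
Suppose that positive weightings $w,w'$ differ only at $a$, and that $w'_a>w_a$. Then $x'_a>x_a$, and $x'_a/x_a\ge x'_c/x_c$ for every $c$.
\end{lemma}

\begin{proof}
Put $\xi=x'_a/x_a$ and $\rho=\max(\xi,1/\xi)$. Proposition \ref{p:pinned} with $B=\{a\}$ puts all ratios $S_i/S'_i$ in $[1/\rho,\rho]$. Thus $\xi=(w'_a/w_a)S_a/S'_a>1/\rho$, which forces $\xi=\rho>1$. For $c\neq a$ we have $x'_c/x_c=S_c/S'_c\le\xi$.
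\end{proof}

In this application the gain is only evaluated at the zero vector, so Lemma \ref{l:mono} also holds for kernels that are not normalised. We can now say how much change is needed to reverse two arguments.

\begin{theorem}\label{th:two}
For a normalised kernel, let $T=(a,b)$ and suppose that $g=\log(x_b/x_a)>0$.
\begin{enumerate}
\item For $1\le p\le2$ we have $g/3\le\OPT_p\le3g$. The upper bound can be met by lowering $w_b$ alone.
\item For $p=1$, every optimal solution agrees with $w$ outside $\{a,b\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) For any solution, Theorem \ref{th:main} and \eqref{e:R} give
\[
g\le\delta_a-\delta_b+2\log R(w,w')\le2\sqrt2\,\|\delta\|_2\le3\|\delta\|_p .
\]
For the upper bound, use Lemma \ref{l:pin} to change $w_b$ alone so that $x'_b=e^{-2g}x_b$. Apply Lemma \ref{l:compare} with $B=\{b\}$, so that $H_\pm=0$. For $Q>1$, \eqref{e:up} is impossible and \eqref{e:down} gives $Q\le(\beta+x_b)/(\beta+x'_b)$. Letting $\beta\to1$ and using $x_b\le1$, every discount changes by a factor of at most
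\[
\frac{1+x_b}{1+e^{-2g}x_b}\le\frac{2}{1+e^{-2g}}\le e^g .
\]
Hence $x'_a\ge e^{-g}x_a=x'_b$, and $w'_b/w_b=e^{-2g}S'_b/S_b\in[e^{-3g},e^{-g}]$.

(2) Let $w'$ be a solution, and let $v$ agree with $w'$ on $T$ and with $w$ elsewhere. Suppose that $v\ne w'$. Take the solution $w''$ of Theorem \ref{th:subst}, and raise its weight at $a$ back to $v_a$. By Lemma \ref{l:mono}, the result is still a solution. It differs from $v$ only at $b$, and by \eqref{e:R} its cost is at most
\[
d_1(w,v)+2\log R(v,w')<d_1(w,v)+d_1(v,w')=d_1(w,w').
\]
So $w'$ is not optimal.
\end{proof}

\begin{example}[Example \ref{ex:running}, continued]
Take $T=(a_2,a_0)$ and $p=1$. Only these two weights need to be considered. At an optimum the two degrees have a common value $y$, and $k_\varphi$ gives $w'(a_0)=y$ and $w'(a_2)=y(1.6+2y)$. The cost is least at $y\approx0.387$, where $w'(a_2)=0.92$. The optimal change therefore lowers $w(a_0)$ to about $0.387$, and $\OPT_1\approx0.104$.
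\end{example}

The h-categorizer semantics lies exactly on the boundary for part (2).

\begin{example}
Multiply its kernel by $L>1$. Let $c$, of weight $s\in(1/L,1)$, attack $b$ and also attack $m$ arguments of weight $1$, each of which attacks $a$. Then
\[
\frac{\partial\log(x_a/x_b)}{\partial\log s}=\frac{Ls}{1+Ls}\left(1+\frac{Lm}{1+Ls+Lm}\right),
\]
which exceeds $1$ for large $m$. Closing a gap $g$ through $w_a$ and $w_b$ costs at least $g$ when $p=1$. For small $g$ it is cheaper to raise $s$.
\end{example}

For other norms and longer lists, Theorem \ref{th:subst} limits what can be gained from arguments outside $T$.

\begin{cor}\label{c:sparse}
\begin{enumerate}
\item Suppose that $N\le\|\cdot\|_q$, where $1\le q\le\infty$, and that $p<2q$. For each $m\ge1$, some solution changes at most $m$ weights outside $T$ and costs at most $(1+2t\,m^{1/(2q)-1/p})\OPT_p$.
\item For $\sigma_{HC}$ with at most $\Delta\geq1$ attackers per argument, and $p\ge2$, some solution changes only weights in $T$ and costs at most $(1+2t\Delta^{1/2-1/p})\OPT_p$.
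\end{enumerate}
\end{cor}

\begin{proof}
Let $w'$ be optimal. Obtain $v$ by undoing some of its changes outside $T$, and let $\bar\delta$ be the undone part of $\delta$. By Theorem \ref{th:subst} and \eqref{e:R}, some solution agrees with $v$ off $T$ and costs at most $\OPT_p+2tH(v,w')$.

For (1), undo all but the $m$ largest changes outside $T$. Each entry of $\bar\delta$ is then at most $m^{-1/p}\|\delta\|_p$ in absolute value, so $H\le\|\bar\delta\|_{2q}\le m^{1/(2q)-1/p}\|\delta\|_p$. For (2), undo all of them. Then H\"older's inequality gives $H\le\max_i\|\bar\delta|_{\Att(i)}\|_2\le\Delta^{1/2-1/p}\|\delta\|_p$.
\end{proof}

Finally, a margin can be bought at proportional cost.

\begin{lemma}\label{l:margin}
For each solution $w'$ and each $\gamma>0$, there is a solution $w''\preceq w'$ with margin $\gamma$ that agrees with $w'$ off $T$ and satisfies $d_1(w',w'')\le5t^3\gamma$.
\end{lemma}

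\begin{proof}
Put $\rho=e^{2t^2\gamma}$, and use Lemma \ref{l:pin} to obtain $x''_{b_j}=e^{-j\gamma}x'_{b_j}/\rho$. Apply Lemma \ref{l:compare} to $w',w''$ with $B=T$ and $\alpha=\beta=1/2$. Suppose that $Q>\rho$. Then \eqref{e:up} is impossible, and \eqref{e:down} gives
\[
(Q-1)/2\le\sum_{j=1}^t(1-e^{-j\gamma})\le t^2\gamma .
\]
This implies $Q\le\rho$, a contradiction. Thus $Q\le\rho$, and $w''_{b_j}/w'_{b_j}\in[\rho^{-2}e^{-t\gamma},1]$. Each of the $t$ logarithmic changes is at most $5t^2\gamma$.
\end{proof}

\section{Computing Minimal Changes}\label{sec:compute}

In this section the semantics is $\sigma_{HC}$ unless stated otherwise. The number $t$ is fixed, and so is $p$, which is rational or $\infty$.

A \emph{$C$-approximation} receives a WAF with positive rational weights, the list $T$, and a rational tolerance $\tau>0$ in binary. In polynomial time it returns a rational solution of cost at most $C\cdot\OPT_p+\tau$. The tolerance avoids exact comparisons of algebraic numbers. A \emph{PTAS} gives a $(1+\varepsilon)$-approximation for each fixed $\varepsilon>0$. An \emph{FPTAS} is in addition polynomial in $1/\varepsilon$.

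\begin{theorem}\label{th:complexity}
The minimal inverse problem for $\sigma_{HC}$ with a fixed number $t$ of topic arguments has the following properties.
\begin{enumerate}
\item For $p=1$ and $t=2$, it has an FPTAS.
\item For $1\le p\le2$, it has a PTAS. For $1<p\le2$ and $t=2$, it has no FPTAS unless $\mathrm P=\mathrm{NP}$.
\item For $2<p\le\infty$, it has an $O(\Delta^{1/2-1/p})$-approximation, where $\Delta\le n$ bounds the number of attackers of an argument. For $t=2$ and any $\varepsilon>0$, it has no $n^{1/2-1/p-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

For $p<2$, an approximation scheme could enumerate the sparse solutions of Corollary \ref{c:sparse}. At $p=2$ this argument fails, because many tiny changes can have a substantial joint effect (Example \ref{ex:amp}). We first show that such effects can be summarised in bounded dimension.

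\subsection{A bounded-dimensional description}

We write $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor, and $\|\cdot\|$ for the Euclidean operator norm of a matrix.

\begin{lemma}\label{l:taylor}
Let $v\in(0,1]^n$ and $a\in\A$. There are symmetric tensors $A_k\in(\RR^n)^{\otimes k}$ with $\|A_k\|_F\le1$ such that
\[
\frac{S_a(v)}{S_a(v(1+u))}=1+\sum_{k\ge1}\langle A_k,u^{\otimes k}\rangle\qquad\text{for all }u\in\RR^n\text{ with }\|u\|_2<1 .
\]
\end{lemma}

\begin{proof}
Fix $m$, and consider the tree of sequences $(c_0,\dots,c_j)$ with $j\le m$, $c_0=a$ and $c_{l+1}\in\Att(c_l)$. Take a Euclidean space with an orthonormal basis indexed by these sequences, and let $e$ be the basis vector of the root. Let $U_c$ append $c$ to a sequence, giving $0$ if the result is not in the tree. The $U_c$ are partial isometries with mutually orthogonal ranges. So, writing $U(z)=\sum_cz_cU_c$, we have
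\begin{equation}\label{e:bessel}
\|U(z)\|\le\|z\|_2,\qquad\sum_c\|U_c^Ty\|_2^2\le\|y\|_2^2\quad\text{for all }y .
\end{equation}

Put $M(u)=I+U(\sqrt v(1+u))-U(\sqrt v)^T$. Eliminate vertices from the leaves upwards by Schur complements. A child labelled $c$ with pivot $s$ adds $v_c(1+u_c)/s$ to the pivot of its parent. Therefore
\[
e^TM(u)^{-1}e=1/S_a^{(m)}(u),\qquad\text{where }S^{(m)}_a(u)=1+\varphi_a\big(\Phi^m_{v(1+u)}(0)\big).
\]
As $m\to\infty$, the number $S_a^{(m)}(u)$ tends to $S_a(v(1+u))$.

Let $G=M(0)^{-1}$ and $g=e^TGe$. The matrix $M(0)$ is the identity plus a skew-symmetric matrix, so $y^TM(0)y=\|y\|_2^2$ for all $y$. This gives $\|G\|\le1$ and $\|Ge\|_2^2=\|G^Te\|_2^2=g$. For $\|u\|_2<1$ we have the convergent expansion
\[
M(u)^{-1}=\sum_{k\ge0}(-1)^k\,G\,\big(U(\sqrt v\,u)\,G\big)^k .
\]
The term of degree $k$ in $e^TM(u)^{-1}e$ is thus given by the tensor whose entry at $(c_1,\dots,c_k)$ is
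\[
(-1)^k\sqrt{v_{c_1}\cdots v_{c_k}}\ \big\langle U_{c_k}^TG^T\cdots U_{c_1}^TG^Te,\ Ge\big\rangle .
\]
Apply Cauchy--Schwarz, and then \eqref{e:bessel} $k$ times. The squares of these entries sum to at most $\|G^Te\|_2^2\,\|Ge\|_2^2=g^2$. Dividing by $g$ and symmetrising, which does not increase the norm, proves the claim for $S^{(m)}_a$. Finally, pass to a subsequence of $m$ along which every tensor converges, and use dominated convergence.
\end{proof}

\begin{theorem}\label{th:compress}
For all $r_0\ge1$ and $\varepsilon>0$ there are $K\in\mathbb N$ and $\eta>0$ with the following property. For every attack graph, every $v\in(0,1]^n$ and every argument $a$, there is a $K\times n$ matrix $L$ with $\|L\|\le1$ such that
\[
\big\|L\big((w'-w'')/v\big)\big\|_2\le\eta r\quad\Longrightarrow\quad|\log S_a(w')-\log S_a(w'')|\le\varepsilon r
\]
whenever $0<r\le r_0$ and $w',w''\in(0,1]^n$ are within $d_2$-distance $r$ of $v$. For fixed $r_0,\varepsilon$ and rational $v$, a rational such $L$ can be computed in polynomial time.
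\end{theorem}

\begin{proof}
Put $E=e^{r_0}$. We use parameters $D$ and $\eta$, chosen at the end in terms of $r_0$ and $\varepsilon$ only.

\emph{The matrix.} Take the tensors of Lemma \ref{l:taylor} at $v$. Let $\mathbf A$ send $u$ to the list of contractions of $A_1,\dots,A_D$ with $u$ in one slot. Then $\|\mathbf A\|_F^2\le D$, so truncating its singular value decomposition after $K=\lceil D/\eta^2\rceil$ terms leaves an error of operator norm at most $\eta$. After scaling, and allowing for rounding, we obtain a rational $K\times n$ matrix $L$ with $\|L\|\le1$ and
\begin{equation}\label{e:L}
\|\mathbf Au\|_2\le2D\|Lu\|_2+2\eta\|u\|_2\qquad\text{for all }u .
\end{equation}

This computation takes polynomial time. In the coordinates $\log x$, the map $\Phi_v$ contracts the max-norm with ratio $n/(n+1)$, so logarithms of degrees can be computed to polynomially many bits. The $O(n^D)$ entries of $\mathbf A$ are Taylor coefficients, obtained by implicit differentiation in these coordinates. Each linear system that arises has matrix $I+P$, where $P_{ic}=x_c/S_i$ for $c\in\Att(i)$ and $P_{ic}=0$ otherwise. The row sums of $P$ are at most $n/(n+1)$, so polynomial precision suffices throughout.

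\emph{Analytic continuation.} Put $v_s=v+s(w'-v)$ and $f_1(s)=S_a(v)/S_a(v_s)$. For $s\in[0,1]$, Theorem \ref{th:main} and \eqref{e:R} give $|\log f_1(s)|\le r$. Hence $1/E\le f_1(s)\le E$ and $|f_1(s)-1|\le Er$. We also have $\|(w'-v)/v_s\|_2\le Er$. Lemma \ref{l:taylor}, applied at $v_s$, therefore gives
\[
f_1(s+\zeta)=f_1(s)\Big(1+\sum_{k\ge1}c_k\zeta^k\Big),\qquad|c_k|\le(Er)^k .
\]
For complex $\zeta$ with $|\zeta|<1/(2Er_0)$, the sum is at most $r$ in modulus. These local extensions agree on the real axis, and hence on their overlaps. So $f_1$ extends holomorphically to the convex domain
\[
\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<1/(2Er_0)\},
\]
where $|f_1-1|\le2Er$. Define $f_2$ in the same way from $w''$, and put $F=f_1-f_2$. Then $|F|\le4Er$ on $\Omega$.

\emph{Comparison.} Let $u'=w'/v-1$ and $u''=w''/v-1$, both of norm at most $Er$. For $1\le k\le D$, the $k$th Taylor coefficient of $F$ at $0$ is $\langle A_k,(u')^{\otimes k}-(u'')^{\otimes k}\rangle$. By telescoping and symmetry, its modulus is at most $k(Er_0)^{k-1}\|\mathbf A(u'-u'')\|_2$. Suppose that $\|L(u'-u'')\|_2\le\eta r$. By \eqref{e:L}, the Taylor polynomial $F_D$ of degree $D$ then satisfies $|F_D|\le C\eta r$ on $\Omega$, where $C$ depends only on $D$ and $r_0$.

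Let $\psi$ map $\Omega$ conformally onto the unit disc with $\psi(0)=0$. Put $\theta=|\psi(1)|<1$, which depends only on $r_0$. Since $F-F_D$ vanishes at $0$ to order greater than $D$, the Schwarz lemma gives
\[
|F(1)|\le C\eta r+\theta^D(4Er+C\eta r).
\]
Choose $D$, and then $\eta$, so that the right-hand side is at most $\varepsilon r/E$. As $f_1(1)$ and $f_2(1)$ are at least $1/E$, their logarithms differ by at most $\varepsilon r$.
\end{proof}

\subsection{Algorithms}

We now prove the positive statements of Theorem \ref{th:complexity}. Fix a rational $\varepsilon\in(0,1]$. It suffices to obtain factors $1+O(\varepsilon)$ and additive errors $O(\tau)$.

\paragraph{A common procedure.}
The solution $w'_{b_j}=(n+1)^{-j}$ has cost polynomial in the input size. We try every guess $r=\tau(1+\varepsilon)^j$, up to the first that exceeds this cost. For a guess $r$, put $\gamma=\varepsilon r/(5t^3)$ and choose a rational $\mu$ with $\gamma/(32n)\le\log\mu\le\gamma/(16n)$. A \emph{grid weighting} has coordinates $w_c\mu^{j_c}\le1$, for integers $j_c$ with $|j_c|\log\mu\le3r$. Each coordinate has $O(n/\varepsilon)$ possible values.

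Suppose that a solution $w^*$ has cost at most $(1+\varepsilon)r$. Give it margin $\gamma$ by Lemma \ref{l:margin}, and round each logarithmic change towards zero to a multiple of $\log\mu$. By Corollary \ref{c:lip}, the rounding moves each logarithmic degree by at most $\gamma/8$. The result is a grid weighting $w^\circ$ with margin $3\gamma/4$ and cost at most $(1+2\varepsilon)r$. Outside $T$, none of its changes is larger than the corresponding change in $w^*$.

For each guess we generate a polynomial list of grid weightings, called candidates. We evaluate their logarithmic degrees to accuracy $\gamma/16$, and keep those with computed margin at least $\gamma/4$. Every kept candidate is a solution with a strict ordering, and every candidate with margin $\gamma/2$ is kept. We return the cheapest kept candidate, comparing costs up to a factor $1+\varepsilon$.

\paragraph{Changing only topic arguments.}
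Take as candidates the $O(n/\varepsilon)^t$ grid weightings that agree with $w$ off $T$. The procedure then approximates the best solution that changes only $T$, in time polynomial in the input size and $1/\varepsilon$. With Theorem \ref{th:two}(2), this proves part (1). With Corollary \ref{c:sparse}(2), it proves the positive half of part (3).

\paragraph{The scheme for $p\le2$.}
Choose an integer $r_0\ge1$ such that $4t\arsinh y\le\varepsilon y$ for all $y\ge r_0$. Consider a guess with $\OPT_p\le r\le(1+\varepsilon)\OPT_p+\tau$, and put $r_1=\min(r,r_0)$.

Let $y$ be the cost of the part of an optimal solution that lies outside $T$. If $y>r_0$, remove that part using Theorem \ref{th:subst}. By \eqref{e:R}, the extra cost is at most $4t\arsinh y\le\varepsilon r$. In either case we obtain a solution $w^*$ of cost at most $(1+\varepsilon)r$ whose part outside $T$ costs at most $r_1$. Let $w^\circ$ be the associated grid weighting.

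We enumerate the grid values on $T$. It remains to treat the choice $v$ that agrees with $w^\circ$ on $T$ and with $w$ elsewhere. For each $b\in T$, apply Theorem \ref{th:compress} at $v$ with parameters $2r_0$ and $\varepsilon/(80t^3)$. Stack the resulting matrices $L_b$ into a matrix $L$ with $tK$ rows.

For $c\notin T$, allow each grid value $w_c\mu^{j}$ with $|j|\log\mu\le r_1$. Associate with it the vector $(\mu^j-1)Le_c$, with its entries rounded to the nearest multiple of $\eta r_1/(nK)$. Before rounding, these entries are at most $e^{r_0}r_1$ in absolute value. The partial sums over $c$ therefore take only $O(n^2)^{tK}$ values. Dynamic programming over $c$ finds, for each attainable total, a choice that minimises $\sum_c|j_c|^p$ up to a factor $1+\varepsilon$. These choices are the candidates.

Let $w''$ be the candidate with the same total as $w^\circ$. Then
\[
d_2(v,w'')\le d_p(v,w'')\le(1+\varepsilon)\,d_p(v,w^\circ)\le2r_1,
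\qquad\big\|L_b\big((w^\circ-w'')/v\big)\big\|_2\le\eta r_1 .
\]
Theorem \ref{th:compress}, with radius $2r_1$, shows that the logarithmic discounts of $w''$ and $w^\circ$ on $T$ differ by at most $2r_1\varepsilon/(80t^3)\le\gamma/8$. The two weightings agree on $T$, so $w''$ has margin $\gamma/2$ and is kept. Its cost is at most $(1+\varepsilon)(1+2\varepsilon)r$. This proves the positive half of part (2).

\medskip
The common procedure also applies to the other two semantics, whose iterations contract in the same way and whose gains satisfy $N\le\|\cdot\|_\infty$. Enumerating the supports and grid values of the solutions in Corollary \ref{c:sparse}(1) gives the following.

\begin{cor}
For $\sigma_{MB}$ and $\sigma_{CB}$, with $t$ fixed, the minimal inverse problem has a PTAS for every fixed rational $p\geq1$.
\end{cor}

\subsection{Hardness}

The next two propositions complete the proof of Theorem \ref{th:complexity}. Both have $T=(a,b)$, and both reduce from standard NP-complete problems \cite{GJ}.

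\begin{proposition}
For $2<p\le\infty$ and $\varepsilon>0$, there is no $n^{1/2-1/p-\varepsilon}$-approximation unless $\mathrm P=\mathrm{NP}$.
\end{proposition}

\begin{proof}
Let $(V,E)$ be a graph with $M$ edges and no isolated vertices, and let $1\le k\le M$. We decide whether it has a cut with at least $k$ edges. For an integer $D\ge200M$, build the following WAF.
\begin{itemize}
\item For each $i\in V$, take sets $X_i,Y_i$ of $D^2$ arguments that attack each other as in Example \ref{ex:amp}. Add an argument $v_i$ attacked by $D$ members of $X_i$.
\item For each edge $e=\{i,j\}$, add $c_e$ attacked by $v_i$ and $v_j$, $c_{e,i}$ attacked by $v_i$, and $c_{e,j}$ attacked by $v_j$. Add also an unattacked argument $z_e$.
\item Let all the $c_e$ and $z_e$ attack $a$, and let all the $c_{e,i}$ attack $b$.
\end{itemize}
The $c_{e,i}$ have weight $2/3$. The $z_e$ have weight $\theta=\frac13+\frac{2k-1}{12M}\le\frac12$. All other weights are $1$. There are $n\le12MD^2$ arguments.

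Let $s_i\in[0,1]$ be the degree of $v_i$. If the arguments in the last two items keep their weights, then $S_a\le3M$ and
\[
S_b-S_a=\Gamma(s):=\sum_{\{i,j\}\in E}\left(\frac{2/3}{1+s_i}+\frac{2/3}{1+s_j}-\frac1{1+s_i+s_j}\right)-M\theta .
\]
For $s\in\{0,1\}^V$, a summand equals $1/2$ if its edge is cut and $1/3$ otherwise. Thus $\Gamma(s)=(2\,\mathrm{cut}(s)-2k+1)/12$. Moreover, $\Gamma$ is convex in each variable $y_i=1/(1+s_i)$ separately, because $1/(1+s_i+s_j)=y_i/(1+s_jy_i)$ is concave in $y_i$. Its maximum over $[0,1]^V$ is therefore attained at a corner.

\emph{Suppose that there is a cut of size at least $k$.} Put $\eta=100M/D\le1/2$. By \eqref{e:amp}, lowering the weights of $Y_i$ to $1-\eta$ makes the degrees in $X_i$ at least $\eta$. Then $s_i\le1/(100M)$. Lowering those of $X_i$ instead makes the degrees in $Y_i$ at least $\eta$, and so those in $X_i$ at most $1/(D^2\eta)$. Then $s_i\ge1-1/(100M)$. We can thus bring every $s_i$ within $1/(100M)$ of its value in the cut. Each summand of $\Gamma$ is $1$-Lipschitz in each variable, so $\Gamma(s)\ge1/12-1/50>0$ and we have a solution. Hence
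\[
\OPT_p\le2\eta\,(2MD^2)^{1/p}\le400M^2D^{2/p-1}.
\]

\emph{Suppose that there is no such cut.} Then $\Gamma\le-1/12$ on $[0,1]^V$. Take any solution $w'$. Put $\xi=d_\infty(w,w')$, and let $s$ list the degrees of the $v_i$ under $w'$. Let $\bar S_a,\bar S_b$ be the discounts computed from $s$ with the original weights. The true discounts are within a factor $e^\xi$ of these, so
\[
1\le\frac{x'_a}{x'_b}\le e^{4\xi}\,\frac{\bar S_b}{\bar S_a}\le e^{4\xi}\Big(1-\frac1{36M}\Big).
\]
Hence $\OPT_p\ge1/(144M)$.

The ratio between the two bounds is $D^{1-2/p}/(57600M^3)$. This exceeds $2n^{1/2-1/p-\varepsilon}$ when $D$ is a sufficiently large fixed polynomial in $M$. An approximation with tolerance $1/(288M)$ would then distinguish the two cases.
\end{proof}

\begin{proposition}
For $1<p\le2$, there is no FPTAS unless $\mathrm P=\mathrm{NP}$.
\end{proposition}

\begin{proof}
Given a graph on $m$ vertices and $1\le k\le m$, we decide whether it has an independent set of size $k$. Replace each vertex by a class of $d=16m^2$ arguments of weight $1$, and let adjacent classes attack each other completely. All these arguments attack $b$, which has weight $1$. The argument $a$ is isolated and has weight $2^{-\ell}$.

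Under a weighting $w'$, let $Z_i\le d$ be the total degree of class $i$, and put $Z=\sum_iZ_i$. Then $w'$ is a solution exactly when
\[
\delta_a-\delta_b\ge\ell\log2-\log(1+Z).
\]
Adjacent classes satisfy $Z_i\le d/(1+Z_j)$, so the classes with $Z_i>4m$ form an independent set. If there is no independent set of size $k$, it follows that $Z\le(k-1)d+4m^2=(k-\frac34)d$ for every weighting.

If there is such a set, lower the weights of all the other classes to $1/(4m^2d)$. This costs at most $C=md\log(4m^2d)$. Those classes then have total degree at most $1/(4m)$, which gives $Z\ge(k-\frac14)d$.

Put $\lambda_1=\ell\log2-\log(1+(k-\frac14)d)$ and $\lambda_0=\ell\log2-\log(1+(k-\frac34)d)$. Then $\lambda_0-\lambda_1\ge1/(2m)$. Take $\ell$ large enough that $\lambda_1>0$. In the positive case, setting $\delta_a=-\delta_b=\lambda_1/2$ gives $\OPT_p^p\le2(\lambda_1/2)^p+C^p$. In the negative case, $\OPT_p^p\ge2(\lambda_0/2)^p$. We have
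\[
2(\lambda_0/2)^p-2(\lambda_1/2)^p\ge2^{-p}\lambda_1^{p-1}/m .
\]
Since $p>1$, this exceeds $C^p+1$ for some $\ell$ polynomial in $m$. The two bounds on $\OPT_p^p$ are then polynomially bounded and differ by at least $1$. An FPTAS with inverse polynomial $\varepsilon$ and $\tau$ would distinguish them.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusion}

For normalised kernels and relative changes of weights, we have supplied the lower bound that \cite{source} left open. When $p\le2$, the logarithmic gap between two degrees determines the cost of reversing them up to a factor $3$, whatever the graph. When $p=1$, an optimal reversal involves only the two arguments being compared. For the h-categorizer semantics, the Euclidean norm is the threshold both for graph-independent stability and for the existence of approximation schemes, the latter assuming P${}\ne{}$NP.

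Several questions remain. Our algorithms require a fixed number of topic arguments, and we do not know the approximability of the problem when the whole ranking is prescribed. Our substitution argument changes the weights of the topic arguments, so it does not cover the setting of \cite{KYPT} in which these may be immutable. That work also measures change additively and allows supports, and it would be useful to know which of our results survive in either case. Finally, the proof of Theorem \ref{th:compress} uses the linearity of the h-categorizer kernel. We do not know whether every normalised kernel admits a similar description.

\begin{thebibliography}{99}

\bibitem{ADV} L. Amgoud, D. Doder and S. Vesic. Evaluation of argument strength in attack graphs: Foundations and semantics. \emph{Artificial Intelligence}, 302:103607, 2022.

\bibitem{OYVB} N. Oren, B. Yun, S. Vesic and M. Baptista. The inverse problem for argumentation gradual semantics. arXiv:2202.00294, 2022.

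\bibitem{source} N. Oren, B. Yun, A. Libman, M. S. Baptista and S. Vesic. Analytical solutions for the inverse problem within gradual semantics. arXiv:2203.01201, 2022.

\bibitem{LOY} A. Libman, N. Oren and B. Yun. Abstract weighted based gradual semantics in argumentation theory. arXiv:2401.11472, 2024.

\bibitem{OY} N. Oren and B. Yun. Eliciting rational initial weights in gradual argumentation. arXiv:2502.07452, 2025.

\bibitem{CEQArg} X. Yin, N. Potyka and F. Toni. CE-QArg: Counterfactual explanations for quantitative bipolar argumentation frameworks. In \emph{Proc. KR}, 2024.

\bibitem{KYPT} T. Kampik, X. Yin, N. Potyka and F. Toni. Strength change explanations in quantitative argumentation. In \emph{Proc. AAMAS}, 2026. arXiv:2603.00008.

\bibitem{HL} O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. \emph{Communications in Mathematical Physics}, 25:190--232, 1972.

\bibitem{Godsil} C. D. Godsil. Matchings and walks in graphs. \emph{Journal of Graph Theory}, 5:285--297, 1981.

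\bibitem{BGKNT} M. Bayati, D. Gamarnik, D. Katz, C. Nair and P. Tetali. Simple deterministic approximation algorithms for counting matchings. In \emph{Proc. STOC}, 2007.

\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v{S}tefankovi\v{c} and Y. Yin. Spatial mixing and the connective constant: Optimal bounds. arXiv:1410.2595, 2014.

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. arXiv:1506.05095, 2015.

\bibitem{Barvinok} A. Barvinok. \emph{Combinatorics and Complexity of Partition Functions}. Springer, 2016.

\bibitem{FKKV} W. Fernandez de la Vega, M. Karpinski, R. Kannan and S. Vempala. Tensor decomposition and approximation schemes for constraint satisfaction problems. In \emph{Proc. STOC}, 2005.

\bibitem{Pu} F. Pu, J. Luo, Y. Zhang and G. Luo. Argument ranking with categoriser function. In \emph{Proc. KSEM}, 2014.

\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

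\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\end{thebibliography}

\end{document}
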